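# Closed-Loop Identification after an Unstable Phase: A Sharp Dwell-Time Threshold for Scalar Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect closed-loop identification of a nonlinear plant carries a bias of second order in the measurement noise. We show that a long unstable phase can force a worst-case error of almost this size on every method. We consider deterministic scalar plants with two contexts: an unstable one, with slopes up to $a\in(1,2)$, and an integrator. Each has an unknown periodic $C^s$ nonlinearity, $s\ge2$. The initial state is known, the inputs are recorded exactly, and unit feedback makes the loop contracting. Excitation and noise are white Gaussian, with known noise variance $\sigma^2$. Each of $N$ experiments spends $L$ steps in the unstable context and then a fixed number of steps in the integrator. We prove a sharp threshold at $L=s\log N/\log a$. Below it, the integrator's nonlinearity can be learned at a rate polynomial in $N$. Above it, the minimax error has order $(\sigma^2/\log N)^{s/2}$, which is $\sigma^2/\log N$ for $s=2$, and no other causal controller improves this order. A polynomial rate returns if the experiments start with two or more integrator steps, or end with a second unstable phase of length proportional to $\log N$.

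## 1 Introduction

Unstable plants have to be identified under feedback, which carries measurement noise into the input [1]. Internal Controller Identification (ICI), developed by Meroi, Boroujeni, Massai and Ferrari-Trecate [2], represents the plant through the known controller and a stable operator. The operator may depend on a measured context, such as a payload. Indirect ICI fits it by regressing the output on the external excitation. For nonlinear plants, this leaves a bias of second order in the noise [2, Sec. 4.3].

Is this bias a defect of the predictor, or can the data themselves lack the missing information? The first answer seems more likely. The plants in [2] have no process noise, so the true model, started from the known initial state and fed the recorded input, returns the noise-free output exactly. We show that the answer depends on the order and duration of the contexts.

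Three lines of earlier work are relevant.

*Finite-sample identification* gives polynomial rates for nonparametric dynamics when the regressors are observed exactly [3]. For unstable linear plants with noisy outputs and no poles on the unit circle, non-causal models [4] combined with instrumental variables attain the parametric rate, up to logarithms and truncation terms [5]. Instability is known to make nonlinear simulation-error criteria badly conditioned [6], but that difficulty concerns optimization.

*Errors-in-variables regression* has a logarithmic minimax rate under Gaussian errors, as shown by Fan and Truong [7]. Parametric autoregressions with measurement error are treated in [8]. In these models the unobserved regressor has randomness of its own. Our regressor is a deterministic function of the recorded inputs, so the lower bound of [7] does not apply. Indeed, the logarithmic rate fails below our threshold.

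*Denoising of deterministic trajectories* can be impossible under Gaussian noise even when the map is known, as shown by Lalley and Nobel [9]. Their negative results concern the state and leave estimation of the map aside.

**Contributions.** We study the scalar two-context class of Section 2 under white Gaussian excitation and noise. In particular: (i) we prove that, after an unstable phase longer than the threshold, no estimator and no causal controller achieve a polynomial worst-case rate for a final integrator phase of at most $(\log N)^2$ steps; (ii) under unit feedback, we extend this bound to the ICI operator; (iii) also under unit feedback, we show that the threshold is sharp, find the exact order of the error above it for integrator phases of bounded length, and show that a further unstable phase restores a polynomial rate. To our knowledge, no logarithmic lower bound was known for a smooth deterministic plant of fixed dimension with known initial state and exact inputs.

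The lower bound borrows two ideas. Fine-scale random functions are used to imitate noise in variance estimation, where small clusters of design points also appear [10]. The near equality of Gaussian sums over shifted lattices is the smoothing estimate of [11]. Here, instability amplifies the fine-scale function to the level of the sensor noise, and a symmetry of the dynamics turns the likelihood into such a lattice sum.

### 1.1 Notation

We write $x_{i:j}=(x_i,\dots,x_j)$ and $\|g\|^2=\frac1{2\pi}\int_0^{2\pi}|g|^2$. The Euclidean norm is $|\cdot|$, and $\varphi_\nu$ is the density of $\mathcal N(0,\nu^2)$. Total variation and Kullback–Leibler divergence are TV and KL.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $s,\underline a,a,\sigma_r,\delta$ introduced below. "Large $N$" means $N\ge N_0$, where $N_0$ depends only on these parameters and $\sigma$.

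## 2 Problem formulation

### 2.1 Closed-loop system dynamics

Consider the plant and feedback law

$$
x_{t+1}=f_{\zeta_t}(x_t)+u_t,\quad x_0=0,\qquad y_t=x_t+v_t,\qquad u_t=K_t(y_{0:t})+r_t. \tag{1}
$$

The controller $\mathbf K$ is known, causal and measurable. The variables $r_t\sim\mathcal N(0,\sigma_r^2)$ and $v_t\sim\mathcal N(0,\sigma^2)$ are all independent, with $\sigma_r>0$ and $\sigma\in(0,1]$ known. The context follows the known schedule

$$
\zeta_{0:T-1}=(\underbrace{A,\dots,A}_{L},\underbrace{B,\dots,B}_{m},\underbrace{A,\dots,A}_{H}),\qquad T=L+m+H .
$$

Throughout, $L,H\ge0$, $m\ge1$ and $L+m\ge2$. The last condition ensures that $f_B$ is evaluated somewhere other than at $x_0$.

Fix an integer $s\ge2$ and numbers $1<\underline a<a<2$. Let $\mathcal P$ be the set of $2\pi$-periodic $C^s$ functions with $\phi(0)=0$ and $\|\phi^{(s)}\|_\infty\le1$. Each derivative of such a function has a zero, so $\|\phi^{(j)}\|_\infty\le\pi^{s-j}$ for $0\le j\le s$.

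**Definition 1 (Model class).** The class $\mathcal F$ consists of the pairs $f=(f_A,f_B)$ of the form

$$
f_A(x)=bx+\phi_A(x),\qquad f_B(x)=x+\phi_B(x),
$$

with $b\in\mathbb R$, $\phi_A,\phi_B\in\mathcal P$, $\underline a\le f_A'\le a$ and $|\phi_B'|\le a-1$.

Thus context $A$ is open-loop unstable, and context $B$ is an integrator with a position-dependent force.

We call $K_t(y_{0:t})=-y_t$ *unit feedback*. Under this controller,

$$
x_{t+1}=f_{\zeta_t}(x_t)-x_t+\omega_t,\qquad u_t=\omega_t-x_t,\qquad \omega_t:=r_t-v_t . \tag{2}
$$

The map $\mathbf S:\boldsymbol\omega\mapsto\mathbf x$ is the true ICI operator of [2]. Each map $x\mapsto f_\zeta(x)-x$ fixes $0$ and is an $(a-1)$-contraction. Hence $\mathbf S$ has incremental $\ell_p$-gain at most $1/(2-a)$ for every context sequence, and $\sup_t\mathbb E x_t^2\le C$. These bounds do not depend on $L$.

**Example 1 (Bias of indirect ICI).** Over all causal predictors, the population minimizer of the indirect squared-error criterion is $\mathbb E[y_t\mid\mathbf r]$. Take unit feedback, $L=0$ and $\phi_B(x)=(a-1)\sin x$. Then (2) gives

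$$
\mathbb E[y_2\mid\mathbf r]-S_2(\mathbf r)=(a-1)\bigl(e^{-\sigma^2/2}-1\bigr)\sin r_0 ,
$$

which is of order $\sigma^2$.

### 2.2 Identification objective

The data are $N$ independent trajectories $(r^n_{0:T},u^n_{0:T},y^n_{0:T})$ of (1). For a given controller and schedule, we study the minimax risk

$$
R_N=\inf_{\hat f_B}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f_B-f_B\| .
$$

The infimum ranges over all estimators, regardless of architecture or computational cost.

We repeatedly use the following consequence of convolution with a wrapped Gaussian.

**(W)** If $Z$ is independent of $r\sim\mathcal N(0,\sigma_r^2)$, then $Z+r$ modulo $2\pi$ has a density with respect to $dx/2\pi$. This density lies between $c$ and $C$, and its first $s$ derivatives are bounded by $C$.

## 3 A lower bound for all estimators

**Theorem 1.** Fix $\delta>0$. For large $N$, every causal controller, and every schedule with

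$$
a^L\ge N^{s+\delta},\qquad m\le(\log N)^2, \tag{3}
$$

we have

$$
R_N\ge c\left(\frac{\sigma^2}{(m+a^{2H})\log N}\right)^{s/2}.
$$

The same obstruction affects closed-loop prediction. Let $\mathbf r'$ be a fresh excitation with the same law as $\mathbf r$. Define the noise-free test error during context $B$ by

$$
\mathcal J(\hat{\mathbf S},\mathbf S)=\frac1m\sum_{t=L+1}^{L+m}\mathbb E_{\mathbf r'}\bigl|\hat S_t(\mathbf r')-S_t(\mathbf r')\bigr|^2 .
$$

**Corollary 1.** Assume (3), $H=0$ and unit feedback. For large $N$, every estimator $\hat{\mathbf S}$ of the ICI operator satisfies

$$
\sup_{f\in\mathcal F}\mathbb E\,\mathcal J(\hat{\mathbf S},\mathbf S)\ge c\left(\frac{\sigma^2}{m\log N}\right)^{s}.
$$

One may take $m=L$ of order $\log N$, so that the affected times make up half of the horizon.

**Proof of Theorem 1.** We first record a one-dimensional smoothing estimate of the kind used in [11].

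**Lemma 1.** Let $N\ge2$, $0<\lambda\le1/(4\log N)$ and $q_0\in\mathbb R$. Sum $e^{-\pi^2\lambda(q-q_0)^2/2}$ over the even integers $q$, and separately over the odd integers. Each sum is at least $1-6N^{-2}$ times the other.

*Proof.* For $i\in\{0,1\}$, Poisson summation gives

$$
\sum_{q\in i+2\mathbb Z}e^{-\pi^2\lambda(q-q_0)^2/2}
=\frac1{\sqrt{2\pi\lambda}}\Bigl(1+2\sum_{j\ge1}e^{-j^2/(2\lambda)}\cos\bigl(\pi j(i-q_0)\bigr)\Bigr).
$$

The bracket differs from $1$ by at most $2\sum_{j\ge1}N^{-2j^2}\le3N^{-2}$. ∎

We construct two priors on $\mathcal F$ that have different values of $f_B$ but almost the same data distribution. All $o(1)$ terms refer to $N\to\infty$ and are uniform over controllers and over schedules satisfying (3).

*Step 1: the plants.* Fix $b\in(\underline a,a)$ with $(s+\delta)\log b\ge(s+\delta/2)\log a$. Then $b^L\ge N^{s+\delta/2}$. Set

$$
M=\bigl\lceil b^{L/(s+\delta/4)}\bigr\rceil,\qquad \kappa=\frac{\delta}{4s+2\delta},\qquad k=\lceil2/\kappa\rceil .
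$$

For large $N$,

$$
N\le M^{1-\kappa},\qquad b^{-L}\le CM^{-s-\delta/4},\qquad 2\le L\le C\log M. \tag{4}
$$

Define a displacement profile $\gamma=\gamma_{0:T}$ by $\gamma_0=0$ and

$$
\gamma_t=\begin{cases}
(b^{t-1}-1)/(b^{L-1}-1),&1\le t\le L,\\
1,&L\le t\le L+m,\\
b^{\,t-L-m},&L+m\le t\le T.
\end{cases}
$$

Let $\Gamma=|\gamma|$. Since $\gamma_t\le b^{t-L}$ for $t\le L$, we have $m\le\Gamma^2\le C(m+a^{2H})$. Put

$$
\beta=\frac{b^{L-1}-1}{b-1},\qquad
\rho=\frac{\sigma\sqrt{2L}}{\beta\Gamma},\qquad
h=\Bigl\lceil\frac{\Gamma\sqrt{8k\log N}}{\sigma}\Bigr\rceil^{-1}. \tag{5}
$$

Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\psi(x-i)=1$. For $0\le j<M$, let

$$
\psi_j(x)=\sum_{i\in\mathbb Z}\psi\Bigl(\frac{Mx}{2\pi}-j-iM\Bigr).
$$

These $2\pi$-periodic functions sum to one. At most two are nonzero at any point, and each vanishes outside an arc of length $4\pi/M$. Moreover, $\psi_j(0)=0$ for $j\neq0$.

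For $\xi\in\mathbb R^{M-1}$ and $\varepsilon=\pm1$, define

$$
\phi_\xi=\rho\sum_{j=1}^{M-1}\xi_j\psi_j,\qquad
f_A^\xi(x)=bx+\phi_\xi(x),\qquad
f_B^\varepsilon(x)=x+\varepsilon h^s\sin(x/h).
$$

Give $\xi$ independent standard Gaussian coordinates. The set $\Xi=\{\max_j|\xi_j|\le\log M\}$ has probability $1-o(1)$.

For $\xi\in\Xi$ and $0\le i\le s$, we have $\|\phi_\xi^{(i)}\|_\infty\le C\rho M^i\log M$. Since $\beta\ge b^{L-2}$ and $s\ge2$, (4) and (5) give, for large $N$,

$$
\alpha_0:=\|\phi_\xi\|_\infty\le\frac{\sigma M^{o(1)}}{b^L\Gamma}\le\frac{\sigma}{M^s\Gamma},\qquad
\alpha_1:=\|\phi_\xi'\|_\infty\le\frac1M,\qquad
\|\phi_\xi^{(s)}\|_\infty\le1. \tag{6}
$$

Also, $1/h$ is an integer and $h\to0$. Hence $(f_A^\xi,f_B^\varepsilon)\in\mathcal F$ for $\xi\in\Xi$ and large $N$.

*Step 2: an auxiliary plant.* Given an input sequence, let $z_0=0$ and $z_{t+1}=bz_t+u_t$. The sequence $z$ is a function of the data alone. Define $\bar x_0=0$ and

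$$
\bar x_{t+1}=u_t+\begin{cases}
b\bar x_t+\phi_\xi(z_t),&0\le t<L,\\
f_B^\varepsilon(\bar x_t),&L\le t<L+m,\\
b\bar x_t,&L+m\le t<T.
\end{cases} \tag{7}
$$

This is again a strictly causal plant.

Let $\xi\in\Xi$, and let $x$ be the response of $(f_A^\xi,f_B^\varepsilon)$ to the same input. For $t\le L$, we have $|x_t-z_t|\le\alpha_0b^t/(b-1)$. Therefore $d_t=|x_t-\bar x_t|$ satisfies, in the three phases respectively,

$$
d_{t+1}\le bd_t+C\alpha_0\alpha_1b^t,\qquad
d_{t+1}\le(1+h)d_t,\qquad
d_{t+1}\le bd_t+\alpha_0 .
$$

The first inequality gives $d_t\le CLb^L\alpha_0\alpha_1$ for $t\le L$. By (3) and (5), $mh\le\sqrt{m/\log N}\le\sqrt{\log N}$, so $(1+h)^m=M^{o(1)}$. With (6), we obtain for every input

$$
d_t\le\sigma M^{-1+o(1)}\frac{\max(1,\gamma_t)}{\Gamma},
\qquad\text{hence}\qquad
\sum_{t=0}^Td_t^2\le\sigma^2M^{-2+o(1)}. \tag{8}
$$

The excitation is a function of $(u,y)$. For any strictly causal plant $u\mapsto x(u)$, one experiment has the density

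$$
\prod_{t=0}^T\varphi_\sigma\bigl(y_t-x_t(u_{0:t-1})\bigr)\,
\varphi_{\sigma_r}\bigl(u_t-K_t(y_{0:t})\bigr). \tag{9}
$$

The factors involving the controller are the same for all plants. Let $P_{\xi,\varepsilon}$ and $\bar P_{\xi,\varepsilon}$ be the laws of the $N$ experiments under the true and auxiliary plants. By (8) and (9), uniformly over $\xi\in\Xi$,

$$
\mathrm{KL}(P_{\xi,\varepsilon}\,\|\,\bar P_{\xi,\varepsilon})
=\frac N{2\sigma^2}\,\mathbb E\sum_td_t^2=o(1).
$$

Let $P^\varepsilon$ be the average of $P_{\xi,\varepsilon}$ over $\xi$ conditioned on $\Xi$. Let $\bar P^\varepsilon$ be the average of $\bar P_{\xi,\varepsilon}$ over the unconditioned Gaussian $\xi$. Pinsker's inequality and $\mathbb P(\Xi)\to1$ give

$$
\mathrm{TV}(P^\varepsilon,\bar P^\varepsilon)=o(1). \tag{10}
$$

*Step 3: few experiments share coefficients.* For experiment $n$, set

$$
I_n=\{j:\ \psi_j(z_t^n)\ne0\text{ for some }1\le t<L\},\qquad 1\le|I_n|\le2L .
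$$

Join distinct experiments $n,n'$ by an edge when $I_n\cap I_{n'}\neq\varnothing$. Let $\Omega$ be the set of data for which no $I_n$ contains $0$ and every connected component has fewer than $k$ vertices.

Fix $\xi$ and $\varepsilon$. Under $\bar P_{\xi,\varepsilon}$ the experiments are independent, and

$$
z_t=bz_{t-1}+K_{t-1}(y_{0:t-1})+r_{t-1},
$$

where $r_{t-1}$ is independent of the other terms. By (W), $\mathbb P(j\in I_n)\le CL/M$ for each $j$. Conditionally on all other experiments, experiment $n$ is thus joined to a specified one with probability at most $CL^2/M$.

Removing leaves one at a time shows that a specified tree on $k$ vertices is present with probability at most $(CL^2/M)^{k-1}$. There are at most $k^kN^k$ such trees, and every component with at least $k$ vertices contains one. By (4),

$$
\bar P_{\xi,\varepsilon}(\Omega^c)\le\frac{CNL}{M}+k^kN^k\Bigl(\frac{CL^2}M\Bigr)^{k-1}
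\le M^{-\kappa+o(1)}+M^{1-k\kappa+o(1)}=o(1). \tag{11}
$$

The bound is uniform in $\xi$, so it also holds for $\bar P^\varepsilon$.

*Step 4: comparison of the likelihoods.* Fix data in $\Omega$, and let $\bar p^\varepsilon$ be the density of $\bar P^\varepsilon$. The trajectory $\bar x^{n,\varepsilon}$ in (7) involves only the coefficients $\xi_j$ with $j\in I_n$. By (9) and the independence of the coefficients, $\bar p^\varepsilon$ equals a factor independent of $\varepsilon$ times the product, over components $\mathcal C$, of

$$
Q_{\mathcal C}^\varepsilon=\mathbb E_\xi\exp\Bigl(-\frac1{2\sigma^2}\sum_{n\in\mathcal C}|y^n-\bar x^{n,\varepsilon}|^2\Bigr).
$$

Fix a component and let $I=\bigcup_{n\in\mathcal C}I_n$, so that $|I|\le2kL$ and $0\notin I$. Decompose

$$
(\xi_j)_{j\in I}=\xi^\perp+\frac{\Delta}{\rho\beta}\mathbf 1,\qquad \xi^\perp\perp\mathbf 1 .
$$

The variable $\Delta$ is centered Gaussian and independent of $\xi^\perp$. By (5), its variance satisfies

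$$
\nu^2=\frac{\rho^2\beta^2}{|I|}\ge\frac{\sigma^2}{k\Gamma^2}. \tag{12}
$$

Hold $\xi^\perp$ fixed and regard $\bar x^{n,\varepsilon}$ as a function of $\Delta$. Because the $\psi_j$ sum to one, increasing $\Delta$ by $d$ increases $\phi_\xi(z_t^n)$ by exactly $d/\beta$, for all $n\in\mathcal C$ and $1\le t<L$. It therefore increases $\bar x_t^{n,\varepsilon}$ by $d\gamma_t$ for $t\le L$.

For an integer $q$, context $B$ has the symmetry

$$
f_B^\varepsilon(x+q\pi h)=f_B^{\varepsilon(-1)^q}(x)+q\pi h .
$$

The last phase of (7) is linear. Hence, over the whole horizon and for every $\theta\in\mathbb R$,

$$
\bar x^{n,\varepsilon}(\theta+q\pi h)=\bar x^{n,\varepsilon(-1)^q}(\theta)+q\pi h\,\gamma,\qquad n\in\mathcal C .
$$

Writing $\Delta=\theta+q\pi h$ with $\theta\in[0,\pi h)$, we get

$$
Q_{\mathcal C}^\varepsilon=\mathbb E_{\xi^\perp}\int_0^{\pi h}\sum_{\varepsilon'=\pm1}\ \sum_{q:\,(-1)^q=\varepsilon\varepsilon'}F_{\varepsilon'}(q)\,d\theta, \tag{13}
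$$

where

$$
F_{\varepsilon'}(q)=\varphi_\nu(\theta+q\pi h)\exp\Bigl(-\frac1{2\sigma^2}\sum_{n\in\mathcal C}\bigl|y^n-\bar x^{n,\varepsilon'}(\theta)-q\pi h\gamma\bigr|^2\Bigr).
$$

As a function of $q$, this is a positive multiple of $e^{-\pi^2\lambda(q-q_0)^2/2}$ for some real $q_0$. By (5) and (12),

$$
\lambda=h^2\Bigl(\frac1{\nu^2}+\frac{|\mathcal C|\Gamma^2}{\sigma^2}\Bigr)\le\frac{2k\Gamma^2h^2}{\sigma^2}\le\frac1{4\log N}.
$$

Changing $\varepsilon$ in (13) only exchanges the sums over even and odd $q$. Lemma 1 holds for every $q_0$, so $Q_{\mathcal C}^-\ge(1-6N^{-2})Q_{\mathcal C}^+$. There are at most $N$ components, and therefore $\bar p^-\ge(1-6/N)\bar p^+$ on $\Omega$. It follows that

$$
\mathrm{TV}(\bar P^+,\bar P^-)=\int(\bar p^+-\bar p^-)_+\le\bar P^+(\Omega^c)+\frac6N .
$$

Together with (10) and (11), this proves

$$
\mathrm{TV}(P^+,P^-)=o(1). \tag{14}
$$

*Step 5: the risk.* We finish with Le Cam's argument [12, Ch. 2]. Since $\|f_B^+-f_B^-\|=\sqrt2\,h^s$, integrating the triangle inequality against the smaller of the two densities gives

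$$
\mathbb E_{P^+}\|\hat f_B-f_B^+\|+\mathbb E_{P^-}\|\hat f_B-f_B^-\|
\ge\bigl(1-\mathrm{TV}(P^+,P^-)\bigr)\sqrt2\,h^s . \tag{15}
$$

Both laws are mixtures over $\mathcal F$, so $R_N\ge h^s/2$ for large $N$. Finally, (5) and the bound on $\Gamma$ give $h^2\ge c\sigma^2/((m+a^{2H})\log N)$. ∎

**Proof of Corollary 1.** Let $\mathbf S^{\xi,\pm}$ be the ICI operators of the plants just constructed. For $\xi\in\Xi$, contraction and (6) show that the outputs of $\mathbf S^{\xi,\pm}$ and $\mathbf S^{0,\pm}$ differ by at most $\alpha_0/(2-a)\le CN^{-s}$. This is $o(h^s)$, because $H=0$ and $m\le(\log N)^2$.

Let $x^\pm=\mathbf S^{0,\pm}(\mathbf r')$. Then $x_L^+=x_L^-$, and for $L\le t<L+m$,

$$
x_{t+1}^\pm=\pm h^s\sin(x_t^\pm/h)+r_t' .
$$

Consequently $|x_t^+-x_t^-|\le2h^s$, and

$$
\bigl|x_{t+1}^+-x_{t+1}^--2h^s\sin(x_t^+/h)\bigr|\le2h^{2s-1}=o(h^s).
$$

Since $x_t^+$ is the sum of $r'_{t-1}$ and an independent variable,

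$$
\mathbb E\sin^2(x_t^+/h)\ge\tfrac12\bigl(1-e^{-2\sigma_r^2/h^2}\bigr).
$$

Thus $\mathcal J(\mathbf S^{0,+},\mathbf S^{0,-})^{1/2}\ge(\sqrt2-o(1))h^s$. Repeat (15) with the pseudometric $\mathcal J^{1/2}$, and replace $\mathbf S^{0,\pm}$ by $\mathbf S^{\xi,\pm}$ at a cost of $o(h^s)$. Jensen's inequality completes the proof. ∎

**Remark 1 (An accurate model of the unstable context is not enough).** By (6), every $f_A$ used in the proof is uniformly within $N^{-s}$ of the same linear map. Theorem 1 therefore remains valid if the learner is given that linear map together with this error guarantee.

**Remark 2 (Time-invariant plants).** A set-point change can replace the context switch. Assume (3), $H=0$ and $T\le(\log N)^2$. Fix a smooth $f_0$ with $|f_0'-1|\le b-1$ that equals $bx$ for $x\le0$ and equals $x$ for all large $x$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Consider the single map

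$$
f(x)=f_0(x)+\chi(-x)\phi_\xi(x)\pm\chi(x)h^s\sin(x/h).
$$

For $\xi\in\Xi$ and large $N$, it satisfies $f(0)=0$, $|f'-1|\le a-1$ and $|f^{(s)}|\le C$.

Choose set points $x_0^*=0$, $x_t^*=-\log N$ for $0<t<L$, and $x_t^*=\log N$ for $t\ge L$. Apply the controller $K_t=x_{t+1}^*-f_0(x_t^*)-(y_t-x_t^*)$. The error $e_t=x_t-x_t^*$ obeys

$$
|e_{t+1}|\le(b-1)|e_t|+1+|r_t-v_t| .
$$

With probability $1-o(1)$, all errors in all experiments are therefore $O(\sqrt{\log N})$. On that event, the data coincide with those of $(f_A^\xi,f_B^\pm)$ under the same controller. Hence (14) persists. The bound of Theorem 1 then holds for estimating $f$ on the interval of length $2\pi$ centered at the second set point.

## 4 Estimators and the dwell-time threshold

We now show that the condition on $L$ in Theorem 1 is sharp, and that the dependence on the final phase reflects a real gain in information.

**Theorem 2.** Under unit feedback, the following bounds hold for every schedule and large $N$.

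- **U.1** *(Deconvolution.)* $R_N\le C(\sigma^2/\log N)^{s/2}$.
- **U.2** *(Forward simulation.)* $R_N\le C(a^L/N^s)^{1/(2s+1)}$.
- **U.3** *(Backward simulation.)* $R_N\le C\bigl(\underline a^{-H}+N^{-s/(2s+1)}\bigr)$.

**Corollary 2 (Sharp threshold).** Assume unit feedback and fix $\sigma$. Consider schedules with $m\le(\log N)^2$, $L/\log N\to\bar L\in[0,\infty]$ and $H/\log N\to\bar H\in[0,\infty]$.

1. If $\bar L<s/\log a$ or $\bar H>0$, then $R_N=O(N^{-\vartheta})$ for some $\vartheta>0$.
2. If $\bar L>s/\log a$ and $\bar H=0$, then $R_N=N^{-o(1)}$.
3. If $\bar L>s/\log a$ and $m,H$ stay bounded, then $R_N$ is eventually between two positive multiples of $(\sigma^2/\log N)^{s/2}$. The multiples do not depend on $\sigma$.

For instance, take $s=2$, $m=2$, $H=0$ and $a^L\ge N^{2+\delta}$. The minimax error has order $\sigma^2/\log N$. Running the same schedule in reverse order gives $O(N^{-2/5})$.

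### 4.1 Removing the feedback correlation

Using the excitation to remove feedback correlation is classical [1]. In our Gaussian setting this can be done exactly, whatever the nonlinearity.

**Lemma 2.** Under unit feedback, let $\tilde y_t=y_t+(\sigma^2/\sigma_r^2)r_t$. Then $\tilde y_t=x_t+\tilde v_t$, where the $\tilde v_t$ are independent centered Gaussians of variance $\tilde\sigma^2=\sigma^2+\sigma^4/\sigma_r^2$. The sequence $\tilde{\mathbf v}$ is independent of $(\boldsymbol\omega,\mathbf x,\mathbf u)$.

**Proof.** We have $\tilde v_t=v_t+(\sigma^2/\sigma_r^2)r_t$, whose covariance with $\omega_t=r_t-v_t$ is zero. The pairs $(\tilde v_t,\omega_t)$ are Gaussian and independent over time. By (2), $(\mathbf x,\mathbf u)$ is a function of $\boldsymbol\omega$. ∎

### 4.2 Identification by deconvolution

**Proof of U.1.** We use a Fourier-series version of the estimator of [7]. Let $\tau=\max(L,1)$, so that $\zeta_\tau=B$. Then

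$$
\tilde y_\tau=x_\tau+\tilde v_\tau,\qquad y_{\tau+1}=\phi_B(x_\tau)+\omega_\tau+v_{\tau+1},
$$

and $x_\tau,\tilde v_\tau,\omega_\tau,v_{\tau+1}$ are independent.

Let $p$ be the density of $x_\tau$ modulo $2\pi$, and let $w=\phi_Bp$. By (W), $p\ge c_0$ for a known $c_0>0$, and both functions have $s$ derivatives bounded by $C$. Their $j$th Fourier coefficients have the unbiased estimators

$$
\frac{e^{\tilde\sigma^2j^2/2}}N\sum_ne^{-\mathrm ij\tilde y_\tau^n},\qquad
\frac{e^{\tilde\sigma^2j^2/2}}N\sum_ny_{\tau+1}^ne^{-\mathrm ij\tilde y_\tau^n}.
$$

Each has variance at most $Ce^{\tilde\sigma^2j^2}/N$.

Let $\hat p,\hat w$ be the resulting Fourier sums over $|j|\le j_0:=\sqrt{\log N/(2\tilde\sigma^2)}$. Parseval's identity gives, for large $N$,

$$
\mathbb E\|\hat p-p\|^2+\mathbb E\|\hat w-w\|^2
\le C\Bigl(j_0^{-2s}+\frac{j_0+1}{\sqrt N}\Bigr)
\le C\Bigl(\frac{\sigma^2}{\log N}\Bigr)^s .
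$$

Set $\hat\phi_B=\hat w/\max(\hat p,c_0)$. The pointwise bound

$$
|\hat\phi_B-\phi_B|\le\frac{|\hat w-w|+|\phi_B|\,|\hat p-p|}{c_0}
$$

proves U.1. ∎

### 4.3 Identification by forward or backward simulation

**Proof of U.2 and U.3.** Both estimators are least-squares fits over a finite set of models, analyzed by a standard oracle inequality. Backward simulation of unstable dynamics follows the idea of [4,5].

A ball of $C^s[0,2\pi]$ has uniform $\eta$-nets whose logarithmic size is $O(\eta^{-1/s})$ [13]. We also discretize the linear coefficient of $f_A$, which lies in $[\underline a,a]$. For each $\eta\in(0,1]$, this gives a set $\mathcal E\subset\mathcal F$ with $\log(2|\mathcal E|)\le C\eta^{-1/s}$ such that every $f\in\mathcal F$ has an approximant $f^\circ\in\mathcal E$ with

$$
|f_\zeta^\circ(x)-f_\zeta(x)|\le\eta(1+|x|),\qquad x\in\mathbb R,\ \zeta\in\{A,B\}. \tag{16}
$$

For $g\in\mathcal E$, simulate each experiment from its recorded input in one of two ways:

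- *Forward:* $X_0^g=0$ and $X_{t+1}^g=g_{\zeta_t}(X_t^g)+u_t$. Set $\tau=\max(L,1)$.
- *Backward:* $X_T^g=0$ and $X_t^g=g_{\zeta_t}^{-1}(X_{t+1}^g-u_t)$. Set $\tau=L+m-1$.

The inverses exist because all slopes are at least $2-a$. In both cases $\tau\ge1$, $\zeta_\tau=B$, and

$$
X_{\tau+1}^g=g_B(X_\tau^g)+u_\tau. \tag{17}
$$

Let $\hat g$ minimize $\sum_n\sum_{t\in\{\tau,\tau+1\}}(\tilde y_t^n-X_t^{g,n})^2$ over $\mathcal E$.

*Approximation error.* Put $D_t^2=\mathbb E|X_t^{f^\circ}-x_t|^2$ and $D=\max(D_\tau,D_{\tau+1})$. In the forward case, $D_0=0$, and (16) with $\mathbb Ex_t^2\le C$ gives $D_{t+1}\le aD_t+C\eta$.

In the backward case, $D_T\le C$, and

$$
f^\circ_{\zeta_t}(X_t^{f^\circ})-f^\circ_{\zeta_t}(x_t)=X_{t+1}^{f^\circ}-x_{t+1}+(f_{\zeta_t}-f^\circ_{\zeta_t})(x_t).
$$

Hence $D_t\le(D_{t+1}+C\eta)/\underline a$ for the last $H$ steps, and $D_\tau\le(D_{\tau+1}+C\eta)/(2-a)$. We conclude that

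$$
D\le Ca^L\eta\quad\text{(forward)},\qquad D\le C(\underline a^{-H}+\eta)\quad\text{(backward)}. \tag{18}
$$

*Error on the sample.* Stack the values at times $\tau,\tau+1$ into vectors $X^g,x,\tilde v\in\mathbb R^{2N}$. Let $\langle\cdot,\cdot\rangle_N$ be the Euclidean inner product divided by $N$, with norm $\|\cdot\|_N$. Set

$$
V=\max_{g\in\mathcal E}\frac{|\langle\tilde v,X^g-X^{f^\circ}\rangle_N|}{\|X^g-X^{f^\circ}\|_N},\qquad 0/0:=0 .
$$

Condition on the inputs. By Lemma 2, $V$ is then the largest absolute value of $|\mathcal E|$ centered Gaussians of variance at most $C/N$. Therefore $\mathbb EV^2\le C\eta^{-1/s}/N$.

Write $\hat e=\|X^{\hat g}-x\|_N$ and $e^\circ=\|X^{f^\circ}-x\|_N$. Optimality of $\hat g$ gives $\hat e^2-(e^\circ)^2\le2V(\hat e+e^\circ)$, so $\hat e\le e^\circ+2V$. By (17),

$$
|\hat g_B(x_\tau)-f_B(x_\tau)|\le a|X_\tau^{\hat g}-x_\tau|+|X_{\tau+1}^{\hat g}-x_{\tau+1}| .
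$$

Define $Z_g^n=(g_B-f_B)^2(x_\tau^n)$ and $\bar Z_g=N^{-1}\sum_nZ_g^n$. We have shown that

$$
\mathbb E\bar Z_{\hat g}\le C\bigl(D^2+\eta^{-1/s}/N\bigr). \tag{19}
$$

*Error off the sample.* For fixed $g$, the $Z_g^n$ are i.i.d. in $[0,C_0]$, where $C_0=4\pi^{2s}$. Denote their mean by $\mu_g$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$
\mathbb E\exp\Bigl(\frac N{2C_0}(\mu_g-2\bar Z_g)\Bigr)\le1 .
$$

Summing over $g$ and applying Jensen's inequality gives

$$
\mathbb E\max_{g\in\mathcal E}(\mu_g-2\bar Z_g)\le\frac{2C_0\log|\mathcal E|}{N}.
$$

The function $g_B-f_B$ is periodic, so (W) gives $\mu_g\ge c\|g_B-f_B\|^2$. With (19),

$$
\mathbb E\|\hat g_B-f_B\|^2\le C\bigl(D^2+\eta^{-1/s}/N\bigr).
$$

Insert (18). The choice $\eta=(Na^{2L})^{-s/(2s+1)}$ proves U.2, and $\eta=N^{-s/(2s+1)}$ proves U.3. ∎

**Proof of Corollary 2.** Item 1 follows from U.2 or U.3. If $\bar L>s/\log a$, then (3) eventually holds for some $\delta>0$. When $\bar H=0$, we have $m+a^{2H}=N^{o(1)}$, so Theorem 1 and U.1 give item 2. For bounded $m$ and $H$, these two bounds have the same order, which gives item 3. ∎

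**Remark 3 (Meaning of the threshold).** The states visited in $N$ experiments leave gaps of width about $1/N$, up to logarithms. A $C^s$ function can vary freely by about $N^{-s}$ on that scale, and the unstable phase multiplies this variation by up to $a^L$. At the threshold, the product reaches order one. For a fixed schedule, U.2 does give a polynomial rate as $N\to\infty$. Theorem 1 shows that, for bounded $m$ and $H$, this regime begins only after roughly $a^{L/s}$ experiments.

## 5 Conclusions and future work

For a smooth scalar class with uniformly contracting closed loops, the order and duration of the contexts decide between polynomial and logarithmic identification rates. When $s=2$ and a short final integrator phase follows an unstable phase longer than the threshold, the best worst-case error has order $\sigma^2/\log N$. This improves on the second-order bias of indirect ICI by only a logarithm. The results also suggest a rule for experiment design: visit the context of interest before a long unstable phase, or follow it with another one.

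Several questions remain open. We have not determined the optimal polynomial exponents, the behavior at $\bar L=s/\log a$, or the exact order of the error when $m$ or $H$ grows. The estimators of Section 4.3 search exponentially large sets, so efficient versions would be valuable. Plants with several states, where only some directions are unstable, are a natural next case.

## References

[1] U. Forssell and L. Ljung. Closed-loop identification revisited. *Automatica*, 35(7), 1999.

[2] L. Meroi, M. G. Boroujeni, L. Massai, and G. Ferrari-Trecate. Neural closed-loop identification of nonlinear systems with stability and generalization guarantees. arXiv:2610.27970, 2026.

[3] I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

[4] K. F. Aljanaideh and D. S. Bernstein. Closed-loop identification of unstable systems using noncausal FIR models. *International Journal of Control*, 90(2), 2017.

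[5] A. Al-Tawaha, M. Jin, and K. F. Aljanaideh. Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: a unified framework for stable and unstable systems. arXiv:2605.24393, 2026.

[6] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica*, 121, 2020.

[7] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21(4):1900–1925, 1993.

[8] J. Dedecker, A. Samson, and M.-L. Taupin. Estimation in autoregressive model with measurement error. *ESAIM: Probability and Statistics*, 18:277–307, 2014.

[9] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. *Dynamics of Partial Differential Equations*, 3(4):259–279, 2006.

[10] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48(6), 2020.

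[11] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37(1), 2007.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.
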